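\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\qedd}{\hfill$\blacksquare$\medskip}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE\bf Privacy-Preserving Average Consensus via\\ Passive State Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State decomposition hides a node's input by splitting it into sub-states of arbitrary size and running one round with weights of arbitrary sign and size. We ask how much privacy remains when every update must be an ordinary weighted average and each input in $[-1,1]$ is split into $N$ sub-states confined to $[-R,R]$. Neighbors may negotiate over private channels. The adversary consists of curious nodes and wiretaps that leave the honest network connected. Leakage is the total variation distance between its views when two honest inputs change but their sum does not. On every fixed 2-connected network, with $R$ bounded away from 1, we prove that the least leakage is of order $1/(NR)$. Leakage can therefore be made arbitrarily small while all states stay within any given margin of the input range. With a deadline of $T$ rounds, and with $N$ and $T$ above fixed constants, the optimal order is $N/(R\min\{T,\sqrt{NT},N^2\})$, capped at 1. On a ring of $M$ nodes with one curious node and $R$ above an absolute constant, it is $1/(MNR)$ without a deadline, so even two sub-states give vanishing leakage as the ring grows. In contrast, if link weights are drawn afresh in each round with public means, an eavesdropper recovers the inputs with mean squared error $O(R^2/N)$.
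\end{abstract}

\section{Introduction}

Average consensus serves two purposes. In information fusion, a state is a number in memory and the aim is to learn the average \cite{olfati}. In load balancing, a state is a stock of some resource and the aim is to bring every stock to the average \cite{cybenko}. A stock has finite capacity, and diffusion moves it only from a higher level to a lower one. Privacy is then delicate, because every transfer is known at both ends of its link and the transfers at a node add up to its initial surplus.

Most privacy-preserving approaches mask the states with additive noise. Differential privacy does so at the expense of accuracy \cite{nozari}. Noise that cancels over time or across the network retains the exact average \cite{mo,dellenbach,li,fereydounian}, and its leakage is reduced by increasing the noise amplitude. Another family of approaches uses encryption \cite{ruan} or modular arithmetic. In particular, Gupta, Katz and Chopra \cite{gupta} compute the average of bounded inputs with perfect privacy. Their protocol delivers a number and does not equalize any stock. Bultel \emph{et al.} \cite{bultel} settle actual balances privately, with the help of anonymous payments.

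The closest work to ours is the state decomposition of Wang \cite{wang}. Each node splits its state into a visible and a hidden sub-state, and the usual consensus iteration runs on the enlarged network. Later variants treat directed graphs \cite{chen} and split a node into more than two parts \cite{nodedec}. The privacy proof in \cite{wang} lets both the initial sub-states and the first-round weights range over all real numbers. Remark 3 of \cite{wang} presents unrestricted weights as necessary for its notion of privacy, and \cite{chen} does likewise. This raises a question that, to our knowledge, has not been studied: \emph{how much privacy does the decomposition itself supply, if the weights are nonnegative and the sub-states are bounded?} It is not clear that extra sub-states should help. Splitting into $N$ parts multiplies a node's storage by $N$, but it also multiplies by $N$ the surplus that has to be moved and concealed.

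In this paper, we answer the question up to constant factors, allowing the nodes to negotiate their weights. For a fixed 2-connected network and a range $R$ bounded away from the input bound 1, the least leakage is of order $1/(NR)$. We also determine its dependence on the number of rounds, once that number and $N$ exceed fixed constants (Theorem \ref{th:law}). An observable additive mask of the same range leaks at least $1/R$. On rings with one curious node and $R$ above an absolute constant, the leakage about any two inputs improves by a further factor of the ring size (Theorem \ref{th:ring}). Drawing the weights afresh in each round achieves neither gain (Theorem \ref{th:fresh}).

Our construction arranges hidden sub-states into a ladder. Each unit of stock descends the ladder in many small steps and can cross a link at every step. This drives a random circulation much larger than the total stock. The idea is borrowed from regenerative heat exchange, where subdividing a body makes thermal contact nearly reversible; see \cite{mishchenko}. The negotiation uses the modular summation of \cite{gupta}. The lower bounds limit the total motion of an averaging system, in the spirit of Chazelle's $s$-energy \cite{chazelle}.

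\section{Background}

\subsection{Average Consensus with Passive State Decomposition}

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,M\}$ and maximum degree $\Delta$. Node $i$ has an input $x_i$, and $\bar x$ denotes the average input.

\begin{assumption}
The graph is public and 2-connected, with $M\ge3$. The inputs lie in $[-1,1]$. The step size satisfies $0<\varepsilon<1/(\Delta+1)$.
\end{assumption}

This assumption is in force throughout, and we put $\gamma=1-\varepsilon(\Delta+1)$. Each node has $N\ge2$ sub-states: a visible one $x_i^\alpha$ and hidden ones $x_{iq}^\beta$, $1\le q<N$. They evolve by
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_i^\alpha[k+1]&=x_i^\alpha[k]+\varepsilon\sum_{j\sim i}a_{ij}[k]\big(x_j^\alpha[k]-x_i^\alpha[k]\big)\\
&\quad+\varepsilon\sum_q b_{iq}[k]\big(x_{iq}^\beta[k]-x_i^\alpha[k]\big),\\
x_{iq}^\beta[k+1]&=x_{iq}^\beta[k]+\varepsilon b_{iq}[k]\big(x_i^\alpha[k]-x_{iq}^\beta[k]\big).
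\end{aligned}
\end{equation}
For $N=2$ these are the dynamics of \cite{wang}. Let $m_i[k]$ be the mean of the $N$ sub-states of node $i$.

\begin{definition}
A \emph{passive scheme of range $R$} is a rule for choosing initial sub-states and weights such that, almost surely and for every input, $m_i[0]=x_i$, all initial sub-states lie in $[-R,R]$, the weights satisfy
\begin{equation}\label{eq:passive}
0\le a_{ij}[k]=a_{ji}[k]<1,\quad b_{iq}[k]\ge0,\quad \sum_q b_{iq}[k]<1
\end{equation}
for all $k\ge0$, and all sub-states converge to $\bar x$. The scheme \emph{settles by round $T$} if moreover $|m_i[T]-\bar x|\le1/4$ for all $i$. For $T=\infty$ this is no further condition.
\end{definition}

The rule may be random, may depend on the data, and may use auxiliary messages between neighbors. By (\ref{eq:passive}), every round multiplies the vector of sub-states by a symmetric stochastic matrix with diagonal entries at least $\gamma$. The sub-states therefore never leave $[-R,R]$. We call $a_{ij}=1/2$, $b_{iq}=1/N$ the \emph{constant weights}. They give an irreducible aperiodic matrix, so they lead to average consensus from any state.

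A \emph{flow} $f$ assigns numbers $f_{ij}=-f_{ji}$ to the links. Its divergence is $(\dv f)_i=\sum_{j\sim i}f_{ij}$, and it is a \emph{circulation} if $\dv f=0$. The transfer in round $k$ is the flow
\[
\phi_{ij}[k]=\varepsilon a_{ij}[k]\big(x_i^\alpha[k]-x_j^\alpha[k]\big).
\]
Summing (\ref{eq:dyn}) over the sub-states of a node gives
\begin{equation}\label{eq:balance}
\sum_{k<T}(\dv\phi[k])_i=N\big(x_i-m_i[T]\big).
\end{equation}
For $T=\infty$ the right-hand side is the \emph{surplus} $d_i=N(x_i-\bar x)$.

\subsection{Attack Model}

Fix $t$ with $1\le t\le M-2$. An adversary combines the following two capabilities.

\emph{Honest-but-curious nodes:} A set $C$ of at most $t$ nodes follows the protocol and pools its inputs, random choices, sub-states and weights.

\emph{Eavesdropping:} The adversary sees every visible sub-state at every time. It also sees all weights and messages on a set $D$ of exposed links, which includes the links incident to $C$.

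All of this information together is the adversary's \emph{view}. We consider every adversary whose \emph{honest graph} $(V\setminus C,E\setminus D)$ is connected. Some such restriction is unavoidable, since (\ref{eq:balance}) reveals the input sum of each component of that graph. By Assumption 1, a single curious node with only its own links exposed always qualifies.

\section{Privacy-Preserving Approach}\label{sec:approach}

Equation (\ref{eq:balance}) determines the net transfer only up to a circulation. A random circulation of size $B$ hides a surplus of size $N$ up to leakage $O(N/B)$. The task is to make $B$ large although every transfer runs downhill. If each unit of stock descended in a single step, we would only get $B=O(NR)$ on a fixed graph.

We first fix the public parameters. Let $R\ge R_0>1$ and put
\[
h=R-1,\qquad \theta=\frac{\min\{R_0-1,1\}}{32},\qquad \rho=\frac{\theta h}{8}.
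\]
Assume $N\ge1/\theta$. Choose integers $L$ (levels) and $K$ (sweeps) with
\begin{equation}\label{eq:LK}
3\le L\le3+\theta N/14,\qquad 1\le K\le NL/3 .
\end{equation}
Choose $S\ge1$ orderings of the nodes, that is, bijections $\sigma^s:V\to\{1,\dots,M\}$. They define flows $u^s_{ij}=\sgn(\sigma^s_i-\sigma^s_j)$ and the numbers
\begin{equation}\label{eq:B}
\omega=\max_i\frac1S\sum_{s=1}^S|(\dv u^s)_i|,\qquad B=\frac{\rho K}{8\omega}.
\end{equation}
Note that $1/S\le\omega\le\Delta$. A single ordering will suffice except in Theorem \ref{th:ring}. In this section we assume $B\ge2MN$.

Finally, fix a spanning tree. It has $\kappa=|E|-M+1$ fundamental cycles, which we regard as unit circulations. Let $e_i$ be the $i$th unit vector, and let $w^i$ be the flow on the tree with divergence $e_i-\frac1M\mathbf 1$. Then $\|w^i\|_\infty\le1$.

\emph{Negotiation Mechanism:} Each node $i\le t+1$ draws a circulation $z^i$ whose coefficients on the fundamental cycles are independent and uniform on $[-Z,Z]$, where $Z=B/(2(t+1)\kappa)$. The other nodes set $z^i=0$. Define
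\[
f=\sum_i F^i,\qquad F^i=Nx_iw^i+z^i .
\]
Then $\dv f=d$ and $\|f\|_\infty\le MN+B/2\le B$.

For each oriented link $e$, the nodes compute $f_e$ by a separate summation modulo $3B$, as in \cite{gupta}. Every link carries a fresh uniform key, which one endpoint adds to its term $F^i_e$ and the other subtracts from its own. A designated endpoint of $e$ also adds a private uniform pad. All masked terms are flooded through the network. The designated endpoint adds them, removes its pad, recovers $f_e\in[-B,B]$, and sends it across $e$. Each node now knows $f$ on its own links, and hence knows $d_i$ and $\bar x$.

In the next two mechanisms, \emph{values of sub-states are measured relative to $\bar x$}. Put $g=\rho/(8L)$, and define the levels $\lambda_\ell=8g(\ell-1)$ for $1\le\ell\le L$.

\emph{Decomposition Mechanism:} The visible sub-state starts at $\lambda_1=0$. For each $\ell$ with $2\le\ell\le L-2$, fourteen hidden sub-states start at $\lambda_\ell+4g$. They form \emph{rung $\ell$} and are always kept equal to one another. The remaining hidden sub-states form the \emph{reservoir}. Of these, $n=\lfloor\theta N\rfloor$ start at $h$ and another $n$ start at $-h$. The other $n'$ start at the common value that makes all $N$ sub-states sum to $d_i$.

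A node \emph{draws} an amount when it moves it from hidden sub-states to its visible one, and \emph{releases} it when it does the reverse. Draws from the reservoir use its members above $2\rho$, in index order, without taking any below $2\rho$. Releases use its members below $-2\rho$, without taking any above $-2\rho$. The \emph{source} of level $\ell$ is rung $\ell$, and its \emph{sink} is rung $\ell-1$. If the rung in question does not exist, the reservoir takes its place.

Moving an amount $y\ge0$ downhill across a gap $p>0$ in one round requires the weight $y/(\varepsilon p)$. We can thus specify the weights by specifying the transfers. Unused weights are zero.

\emph{Weight Mechanism:} The nodes perform $K$ synchronous sweeps. A sweep visits the levels $2,3,\dots,L,L-1,\dots,1$, so there are $\nu=2K(L-1)\ge KL$ visits in all. A visit to level $\ell$ begins by moving each visible sub-state to $\lambda_\ell$. This draws $8g$ from the source of $\ell$ or releases $8g$ to its sink. Then, for $s=1,\dots,S$, with $p_i^s=g\sigma_i^s/(SM)$, the following operations take place.
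\begin{enumerate}
\item Each node draws $p^s_i$ from the source.
\item The network carries the flow $(Bu^s+f)/(S\nu)$.
\item Each node releases $2p^s_i$ to the sink.
\item The network carries the flow $-Bu^s/(S\nu)$.
\item Each node draws $p^s_i$ from the source.
\end{enumerate}
During operations 2 and 4, each node keeps its visible sub-state constant by compensating its net outflow in the same round. The part $\pm B(\dv u^s)_i/(S\nu)$ is drawn from the source if positive and released to the sink if negative. The part $d_i/(S\nu)$ in operation 2 is drawn from or released to the reservoir.

Each operation, including the initial move, is performed in $r=\lceil3SM/\varepsilon\rceil$ equal installments, one per round. After the last sweep the nodes use the constant weights.

We first prove that these mechanisms are passive and reach the exact average. We then analyze their privacy.

\begin{theorem}\label{th:conv}
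With the parameters above, the three mechanisms define a passive scheme of range $R$. After at most $12SrKL$ rounds, all visible sub-states and all means $m_i$ equal $\bar x$ and remain so. The visible trajectory is a function of $\bar x$, the weights on a link $e$ are functions of $f_e$, and the hidden sub-states and hidden weights of node $i$ are functions of $(x_i,\bar x)$.
\end{theorem}

\pf \emph{Range.} The rungs use at most $\theta N$ sub-states, and $\theta N\ge1$. Hence $N-n'\le4\theta N$ and $n'\ge N/2$. The values in the rungs lie in $[0,\rho]$, so their sum $\Lambda$ is at most $\theta N\rho$. In the original coordinates, the $n'$ remaining sub-states start at
\[
\bar x+\frac{d_i-\Lambda}{n'}=x_i+(x_i-\bar x)\frac{N-n'}{n'}-\frac{\Lambda}{n'} .
\]
This is within $16\theta+2\theta\rho\le h$ of $x_i$. All other sub-states start within $h$ of $\bar x$. So all start in $[-R,R]$.

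\emph{The rungs are restored by each sweep.} By (\ref{eq:B}), $B\omega/\nu\le g$. During operations 1--5 of any visit, node $i$ draws from the source, and releases to the sink, the same total
\[
q_i=\sum_s\Big(2p_i^s+\frac{B|(\dv u^s)_i|}{S\nu}\Big)\le3g .
\]
For $2\le\ell\le L-2$, a sweep enters each of the levels $\ell$ and $\ell+1$ once from below and once from above. Rung $\ell$ therefore gives $8g+2q_i$ as the source of level $\ell$, and receives $8g+2q_i$ as the sink of level $\ell+1$. This amount is at most $14g$ and is shared among fourteen sub-states. So every rung stays within $g$ of its initial value.

\emph{The reservoir suffices.} Write $y_+=\max\{y,0\}$. The amount that can be drawn from the reservoir is at least
\[
n(h-2\rho)+(d_i-\Lambda-2\rho n')_+\ge(d_i)_++nh-2\rho N .
\]
Since $nh\ge\theta Nh/2=4\rho N$, this is at least $(d_i)_++2\rho N$. Likewise the reservoir can absorb at least $(-d_i)_++2\rho N$. It is the source of at most three levels and the sink of at most three. Apart from the surplus, the demand in each direction is therefore at most $42gK\le2\rho N$, by (\ref{eq:LK}).

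\emph{The weights satisfy (\ref{eq:passive}).} When a node draws at level $\ell$, its visible sub-state is at most $\lambda_\ell+g$, while rung $\ell$ is at least $\lambda_\ell+3g$. When it releases, its visible sub-state is at least $\lambda_\ell-g$, while rung $\ell-1$ is at most $\lambda_\ell-3g$. Visible sub-states stay in $[-\rho,\rho]$, so exchanges with the reservoir cross a gap of at least $\rho$. Thus every internal transfer runs downhill across a gap of at least $2g$.

We have $B/(S\nu)\le g$ and $|d_i|\le\Delta B$. One operation therefore moves at most $\max\{8,2\Delta\}g$ inside a node. The hidden weights of a node sum to at most $\max\{4,\Delta\}/(\varepsilon r)<1$ in each round.

In operation 2 the visible values are $\lambda_\ell+p^s_i$, and the flow runs downhill because $\|f\|_\infty\le B$. In operation 4 they are $\lambda_\ell-p_i^s$, and the reversed flow runs downhill too. In both cases a link carries at most $2g$ across a gap of at least $g/(SM)$. Its weight is at most $2SM/(\varepsilon r)<1$.

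\emph{Consensus.} The sweeps take $\nu(1+5S)r\le12SrKL$ rounds, and their transfers add up to $f$. At the end $m_i=\bar x$ by (\ref{eq:balance}), and each visible sub-state is at level 1, which is $\bar x$. The hidden sub-states of each node then have mean $\bar x$ as well. Under the constant weights, the visible sub-states do not move and the hidden ones converge to $\bar x$. The last sentence of the theorem follows by inspection of the mechanisms.
\qedd

Privacy in \cite{wang} means that the adversary cannot confine an input to any finite range. For bounded inputs we need a distributional notion instead. We compare the same kind of alternatives as the proof in \cite{wang}, namely opposite changes of two honest inputs.

\begin{definition}
Two input vectors are \emph{adjacent} for an adversary if they have the same sum and differ only at two nodes outside $C$, which need not be neighbors. The \emph{leakage} $\delta$ of a scheme is the supremum, over adversaries and adjacent inputs, of the total variation distance between the two views.
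\end{definition}

\begin{theorem}\label{th:priv}
The scheme of Theorem \ref{th:conv} has leakage
\begin{equation}\label{eq:upper}
\delta\le 2(t+1)\kappa^2\,N/B .
\end{equation}
\end{theorem}

\pf Consider the summation for a link $e$, and condition on all terms $F^i$, the pad, and the keys on $D$. The honest graph is connected, so the keys on one of its spanning trees make the honest masked terms uniform subject to their sum. If the designated endpoint is honest, its pad makes that sum uniform. Otherwise $e\in D$, and the sum is determined by $f_e$, the exposed keys and the terms of $C$. Different summations use independent keys and pads.

Together with Theorem \ref{th:conv}, this shows that the whole view can be sampled from
\[
\big(x_C,\ \bar x,\ (z^i)_{i\in C},\ f|_D\big)
\]
by a rule that does not otherwise depend on the inputs.

Let $x$ and $x'$ be adjacent. Take a flow $P$ along a simple path of the honest graph with $\dv P=N(x-x')$. Then $\|P\|_\infty\le2N$, and
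\[
\zeta=\sum_iN(x_i-x_i')w^i-P
\]
is a circulation. Its coefficients are its values on the links outside the tree, so each has absolute value at most $2N$.

Some node $j\le t+1$ is honest. Replacing $(x,z^j)$ by $(x',z^j+\zeta)$ changes $f$ to $f-P$, which agrees with $f$ on $D$. The total variation distance between $z^j$ and $z^j+\zeta$ is at most $\kappa\cdot2N/(2Z)$, which is (\ref{eq:upper}).
\qedd

\begin{remark}\label{rem:general}
This proof applies to any scheme that follows the Negotiation Mechanism, for some $B\ge2MN$, by an execution whose view is a function of $(x_C,\bar x,f|_D)$.
\end{remark}

\begin{remark}
Two inputs with the same sum and the same values on $C$ are joined by at most $M$ adjacent changes inside $[-1,1]^M$. Their views are therefore within distance $M\delta$.
\end{remark}

\begin{remark}
The nodes know the number $\bar x$ once the negotiation ends. The remaining work is to move the states there privately, and the next section shows that no negotiation can make that step free of leakage. We assume exact real arithmetic and impose no positive lower bound on the weights during the sweeps. The constants are large and have not been optimized.
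\end{remark}

\section{Optimality of the Approach}

We first bound how much any passive scheme can transport. The two Lyapunov functions used are classical.

\begin{lemma}\label{lem:transport}
Every run of a passive scheme of range $R$ satisfies
\begin{align}
\sum_{k}\sum_{e\in E}\phi_e[k]^2&\le\frac{MNR^2}{2\gamma},\label{eq:l2}\\
\sum_{k}\sum_{e\in E}|\phi_e[k]|&\le\frac{M^2N^2R}{4\gamma}.\label{eq:l1}
\end{align}
\end{lemma}

\pf Write one round as $y'=Wy$, where $y$ lists all $MN$ sub-states. The eigenvalues of $W$ lie in $[2\gamma-1,1]$, so $I-W^2\succeq2\gamma(I-W)$. Hence
\[
\|y\|^2-\|y'\|^2\ge2\gamma\sum_{p<q}W_{pq}(y_p-y_q)^2\ge2\gamma\sum_e\phi_e^2 .
\]
Summing over rounds gives (\ref{eq:l2}).

Next let $\Gamma(y)=\sum_{p<q}|y_p-y_q|$. For $u\ne v$,
\[
|y_u'-y_v'|\le\sum_{p,q}W_{up}W_{vq}|y_p-y_q| .
\]
We sum this over ordered pairs $u\neq v$. Since $W$ is symmetric and stochastic, $\sum_{u\ne v}W_{up}W_{vq}=1-(W^2)_{pq}$. For $p\ne q$ we also have $(W^2)_{pq}\ge(W_{pp}+W_{qq})W_{pq}\ge2\gamma W_{pq}$. Therefore
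\[
\Gamma(y)-\Gamma(y')\ge2\gamma\sum_{p<q}W_{pq}|y_p-y_q|\ge2\gamma\sum_e|\phi_e| .
\]
Each point of $[-R,R]$ separates at most $(MN)^2/4$ pairs, so initially $\Gamma\le M^2N^2R/2$. This gives (\ref{eq:l1}).
\qedd

\begin{lemma}\label{lem:leak}
Suppose a passive scheme settles by round $T\le\infty$, and its net transfer $f=\sum_{k<T}\phi[k]$ satisfies $\|f\|_\infty\le H$ almost surely for every input. Then
\[
\delta\ge\frac{N}{4(\Delta+1)H}.
\]
\end{lemma}

\pf Relabel the nodes so that 2 and 3 are neighbors of 1. Consider the inputs $x=0$, $x'=e_1-e_2$ and $x''=e_1-e_3$. Both endpoints of a link know its net transfer.

For a neighbor $j\ne2$ of node 1, the inputs $x$ and $x'$ are adjacent for the curious node $j$. So the laws of $f_{1j}$ under $x$ and $x'$ are within distance $\delta$. For $f_{12}$ they are within $2\delta$, because $x,x''$ are adjacent for node 2 and $x'',x'$ are adjacent for node 1. It follows that
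\[
\Ex_{x'}(\dv f)_1-\Ex_x(\dv f)_1\le2H(\Delta+1)\delta .
\]
By (\ref{eq:balance}), the left-hand side is at least $3N/4-N/4=N/2$.
\qedd

Let $\delta^*(N,R,T)$ be the infimum of the leakage over passive schemes of range $R$ that settle by round $T$. We set it to 1 if there is no such scheme.

\begin{theorem}\label{th:law}
Fix $G$, $t$, $\varepsilon$ and $R_0>1$, and let $\asymp$ denote equality up to factors depending only on these. For all $N\ge2$ and $R\ge R_0$,
\begin{equation}\label{eq:law1}
\delta^*(N,R,\infty)\asymp\frac1{NR}.
\end{equation}
Moreover, there are $N_0$ and $T_0$, depending on the same data, such that for all $N\ge N_0$, $T\ge T_0$ and $R\ge R_0$,
\begin{equation}\label{eq:law2}
\delta^*(N,R,T)\asymp\min\Big\{1,\frac{N}{R\min\{T,\sqrt{NT},N^2\}}\Big\}.
\end{equation}
\end{theorem}

\pf Put $\Psi=\min\{T,\sqrt{NT},N^2\}$.

\emph{Lower bounds.} A link carries at most $2R$ per round. Combining this with (\ref{eq:l2}), the Cauchy--Schwarz inequality and (\ref{eq:l1}), we get
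\[
\|f\|_\infty\le\min\Big\{2RT,\ R\sqrt{\frac{MNT}{2\gamma}},\ \frac{M^2N^2R}{4\gamma}\Big\}.
\]
This is at most $M^2R\Psi/\gamma$, and Lemma \ref{lem:leak} gives both lower bounds.

\emph{Upper bounds for $N\ge N_0=1/\theta$.} Use the scheme of Section \ref{sec:approach} with $S=1$ and
\begin{align*}
L&=3+\big\lfloor\min\{\theta N/14,\sqrt{T/N}\}\big\rfloor,\\
K&=\big\lfloor\min\{NL/3,\ T/(12rL)\}\big\rfloor .
\end{align*}
Here $r$ depends only on $M$ and $\varepsilon$. We have
\begin{align*}
NL&\ge\min\{\theta N^2/14,\sqrt{NT}\},\\
T/L&\ge\tfrac14\min\{T,\sqrt{NT}\}.
\end{align*}
So $K\ge1$ for $T\ge T_0=(48r)^2$, and $K$ is at least a constant times $\Psi$. The conditions (\ref{eq:LK}) hold, and the sweeps end by round $T$. Since $h\ge(1-1/R_0)R$, equation (\ref{eq:B}) gives $B\ge cR\Psi$ for a constant $c>0$.

If $B\ge2MN$, Theorems \ref{th:conv} and \ref{th:priv} give the required bound. Otherwise $N/(R\Psi)\ge c/(2M)$, and $\delta^*\le1$ suffices. This covers $T=\infty$ as well.

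\emph{Upper bound in (\ref{eq:law1}) for $N<N_0$.} It suffices to achieve leakage $O(1/R)$ for $R>8$. Keep the hidden sub-states of each node equal, and set
\[
x_i^\alpha[0]=\frac R4+\frac{iR}{16M\Delta}.
\]
The hidden sub-states then lie in $[-R,R]$, and they are below the visible one by at least $R/4-1>R/8$. Draw the weights $a_{ij}[0]$ independently and uniformly from $(0,1)$. The transfers $\phi_e[0]$ are independent and uniform on intervals of length at least $\varepsilon R/(16M\Delta)$. They satisfy $|(\dv\phi[0])_i|\le\varepsilon R/16$.

In round 0, node $i$ releases $\varepsilon R/16-(\dv\phi[0])_i\in[0,\varepsilon R/8]$, which (\ref{eq:passive}) permits. This makes $x_i^\alpha[1]$ a public constant. From round 1 on, use the constant weights.

The view is a function of $x_C$, $\phi[0]|_D$ and $Nx-\dv\phi[0]$. These are unchanged when $(x,\phi[0])$ is replaced by $(x',\phi[0]-P)$, with $P$ as in the proof of Theorem \ref{th:priv}. This shifts at most $M$ transfers by at most $2N$ each, so $\delta\le32M^2\Delta N/(\varepsilon R)$.
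\qedd

\begin{remark}
At any fixed $R>1$, a small leakage $\delta$ requires of order $1/\delta$ sub-states and $1/\delta^3$ rounds, and our scheme attains both orders together. Some margin is necessary. If $R=1$, an input $x_i=\pm1$ forces $x^\alpha_i[0]=x_i$, and the leakage is 1.
\end{remark}

\begin{remark}
The lower bounds use only single curious nodes and the transfers on their own links. They remain valid if a trusted party chooses all weights. They also remain valid if the hidden sub-states of a node interact with one another, as long as the update matrices are symmetric and stochastic with diagonal at least $\gamma$.
\end{remark}

The bound (\ref{eq:l1}) is quadratic in $M$ as well as in $N$. This suggests that distant nodes can contribute to a node's privacy. We confirm it on rings, where every node has only two neighbors.

\begin{theorem}\label{th:ring}
There are absolute constants $R_1$ and $c_1$ with the following property. If $G$ is a ring of $M\ge3$ nodes, $t=1$, $N\ge2$ and $R\ge R_1$, then
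\[
\frac{\gamma}{15MNR}\le\delta^*(N,R,\infty)\le\frac{c_1}{MNR}.
\]
\end{theorem}

\pf \emph{Lower bound.} By (\ref{eq:l1}), some link has a net transfer of size at most $MN^2R/(4\gamma)$. On a ring, the sizes of any two net transfers differ by at most $\sum_i|d_i|\le2MN\le MN^2R/\gamma$. Apply Lemma \ref{lem:leak} with $\Delta=2$ and $H=5MN^2R/(4\gamma)$.

\emph{Upper bound for $N\ge32$.} Here $\kappa=1$, so (\ref{eq:upper}) reads $\delta\le4N/B$. Take $R_0=2$, and let the orderings be the $M$ rotations of the numbering around the ring. In each ordering, $|(\dv u^s)_i|$ equals 2 at the first and last nodes and 0 elsewhere. Hence $\omega=4/M$. Taking $L$ and then $K$ maximal in (\ref{eq:LK}) gives $B\ge cMN^2R$ with $c>0$ absolute. For $R_1$ large we have $B\ge2MN$, and the bound follows.

\emph{Upper bound for $N<32$.} We may assume $R\ge400N$. Run the Negotiation Mechanism with $B=MR/200\ge2MN$. We give a passive execution to which Remark \ref{rem:general} applies. Its leakage is then at most $800N/(MR)$, which suffices.

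Put $\pi_i=1$ at $\lceil M/2\rceil$ nodes, called \emph{high}, and $\pi_i=-\lceil M/2\rceil/\lfloor M/2\rfloor$ at the others, called \emph{low}. Then $\sum_i\pi_i=0$ and $1\le|\pi_i|\le2$. Keep the hidden sub-states of each node equal, and call their sum its \emph{store}. In the original coordinates, start with visible value $-\pi_iR/4$ and store $Nx_i+\pi_iR/4$. All sub-states lie in $[-R,R]$.

Let $\mu>0$ be a small public number. First run (\ref{eq:dyn}) with link weights $1/2$ and hidden weights 0, until all visible sub-states lie in $[-\mu,\mu]$. Then perform $J=\lfloor M/2\rfloor\ge M/3$ turns. Each turn uses a new high node and a new low node, and has two stages.

In the first stage the link weights are $1/2$. In every round, the chosen high node draws just enough to put its visible sub-state at $\mu$. The chosen low node releases just enough to put its own at $-\mu$. These amounts lie in $[0,2\mu]$. The other visible sub-states converge to the linear interpolation along the two arcs, uniformly over starting values in $[-\mu,\mu]$. So after some number $k_0$ of rounds they decrease strictly along both arcs. By scaling, $k_0$ can be chosen independently of $\mu$. We take $\mu=\varepsilon/(2k_0)$, so that this stage changes a store by at most 1.

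In the second stage each node holds its visible sub-state constant using its store, while the network carries the flow
\[
v+(f+w)/J .
\]
Here $v$ sends $R/32$ along each arc from the chosen high node to the chosen low node. The flow $w$ is the tree flow with divergence $2N\pi$, so $\|w\|_\infty\le2MN\le B$. The total runs downhill, because
\[
\|f+w\|_\infty/J\le3R/100<R/32 .
\]
Since $|d_i|\le2N$, its divergence is nonnegative at high nodes and nonpositive at low nodes. So high nodes only draw, and low nodes only release.

Over all turns, a store changes by at most $1+R/16+6N$. It therefore keeps the sign of $\pi_i$ and has absolute value at least $R/8$. Hidden sub-states thus stay at least $R/(8N)\ge50$ away from zero, and all internal transfers run downhill. The hidden weights of the first stage sum to less than 1 at each node. A sufficiently large public number of equal installments enforces (\ref{eq:passive}) in the second stage.

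Up to this point the visible trajectory is deterministic, the weights on $e$ depend only on $f_e$, and the store of node $i$ depends only on $(x_i,\bar x)$. After the last turn the net transfer is $f$ plus a public flow. By (\ref{eq:balance}), the entire state is then a function of $\bar x$. We finish with the constant weights, and Remark \ref{rem:general} applies.
\qedd

\begin{remark}
For $N=2$, Theorem \ref{th:ring} concerns exactly the two-sub-state dynamics of \cite{wang}. The gain in $M$ refers to changes of two inputs. We do not claim it for simultaneous changes of all inputs.
\end{remark}

\section{Comparison with Existing Results}

We compare the approach analytically with the two usual ways of randomizing a consensus protocol.

In additive masking \cite{nozari,mo,dellenbach}, an eavesdropper observes $x_i$ plus noise whose law does not depend on the inputs. Suppose that this masked value must lie in $[-R,R]$. Its expectation changes by 2 when $x_i$ changes from $-1$ to $1$, so $2\le2R\delta$. Such masking therefore leaks at least $1/R$ on every network. Theorem \ref{th:law} improves this by a factor of order $N$, and Theorem \ref{th:ring} by a factor of order $MN$.

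The second practice is to draw random link weights independently of the past, as in the first round of the simulation in \cite{wang}. The next result shows that a passive scheme of this kind loses privacy as sub-states are added. The attack is a flow-balance observer like the one in \cite{wang}, with each unknown weight replaced by its mean.

\begin{theorem}\label{th:fresh}
Consider a passive scheme of range $R$. Suppose that the conditional mean of each $a_{ij}[k]$, given the history up to and including the state at time $k$, is a public number $\bar a_{ij}[k]$. Then the visible sub-states alone yield estimates $\hat x_i$ such that, for every input,
\[
\frac1M\sum_i\Ex(\hat x_i-x_i)^2\le\frac{\Delta R^2}{\gamma N}.
\]
\end{theorem}

\pf The eavesdropper obtains $\bar x$ as the limit of the visible sub-states. It computes $\bar\phi_{ij}[k]=\varepsilon\bar a_{ij}[k](x_i^\alpha[k]-x_j^\alpha[k])$ and sets
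\[
\hat x_i=\bar x+\frac1N\sum_k(\dv\bar\phi[k])_i .
\]
By (\ref{eq:balance}), $N(\hat x_i-x_i)$ is the sum of the martingale differences $(\dv\bar\phi[k]-\dv\phi[k])_i$. Each has second moment at most
\[
\Ex(\dv\phi[k])_i^2\le\Delta\sum_{j\sim i}\Ex\,\phi_{ij}[k]^2 .
\]
By (\ref{eq:l2}), these bounds sum over $i$ and $k$ to at most $\Delta MNR^2/\gamma$. The series therefore converges almost surely and in mean square. Orthogonality of martingale differences gives the result.
\qedd

At a fixed range and on a fixed network, increasing $N$ thus drives the eavesdropper's error to zero under freshly drawn weights. Under the negotiated weights of Section \ref{sec:approach}, it drives the leakage to zero.

\section{Conclusions}

We determined, up to constant factors, the privacy that state decomposition can provide with nonnegative negotiated weights and bounded sub-states. On a fixed 2-connected network, and for a range bounded away from the input bound, the optimal leakage is of order $1/(NR)$. Sub-states and rounds can therefore replace large masks and unrestricted weights. On rings with one curious node and a sufficiently large constant range, the size of the network contributes a further factor. The optimal dependence on network size for other topologies remains open.

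\end{document}
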